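# Self-adaptive versus predetermined algorithms for split common fixed points: a minimax theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the split common fixed point problem for Lipschitz demicontractive operators in Hilbert spaces of unrestricted dimension, with given bounds on the operator norm and the other constants. Fix the number of evaluations. We prove that coefficients drawn at random from a finite list, before the problem is seen, come arbitrarily close to the worst-case mean square residual of coefficients chosen with full knowledge of the problem. No deterministic algorithm and no randomized algorithm of finite precision has a better guarantee. The same holds for nonexpansive operators and for projections. In the demicontractive case the random draw cannot be omitted. For split feasibility, doing without a norm bound costs predetermined schemes an unbounded factor, which can grow arbitrarily slowly.

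*2020 Mathematics Subject Classification.* 47J25, 47H09, 65J15, 90C60.

*Key words and phrases.* Split common fixed point, demicontractive operator, self-adaptive stepsize, minimax theorem, oracle complexity.

## 1. Introduction

Throughout, $\mathcal H_1$ and $\mathcal H_2$ are real Hilbert spaces, $A\colon\mathcal H_1\to\mathcal H_2$ is bounded and linear, and $S$, $T$ are self-mappings of $\mathcal H_1$, $\mathcal H_2$. The split common fixed point problem of Censor and Segal [6] asks for a point $z$ with

$$z\in\operatorname{Fix}(S)\quad\text{and}\quad Az\in\operatorname{Fix}(T).\tag{1.1}$$

We denote its solution set by $\Omega$. When $S$ and $T$ are metric projections, (1.1) is the split feasibility problem. Put

$$F=I-S+A^*(I-T)A,\qquad r(x)=\|x-Sx\|^2+\|Ax-TAx\|^2 .$$

Wang [20] proposed the following iteration for firmly nonexpansive operators.

**Algorithm 1.1.** Starting from $x_0$, compute

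$$x_{n+1}=x_n-\rho_nFx_n,\qquad n\ge0.\tag{1.2}$$

Yao, Yao, Liou and Postolache [25] extended its convergence theory to demicontractive operators.

**Theorem 1.1** ([25]). *Let $S$ and $T$ be Lipschitz and demicontractive, let $I-S$ and $I-T$ be demiclosed at zero, and let $\Omega\ne\emptyset$. If the positive stepsizes satisfy $\sum\rho_n=\infty$ and $\sum\rho_n^2<\infty$, then $\{x_n\}$ converges weakly to a point of $\Omega$.*

These stepsizes are *predetermined*. A competing line of work uses *self-adaptive* parameters computed from the iterates, such as $\rho_n$ proportional to $r(x_n)/\|Fx_n\|^2$; see [3, 7, 12, 24]. Convergence theorems alone do not compare the two approaches.

**Question 1.1.** Can a rule that inspects the iterates guarantee more than parameters fixed before the problem is seen?

We show that it cannot, provided that bounds on $\|A\|$ and the other constants are given, the dimension is unrestricted, and one random draw is allowed in advance.

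* For a fixed number of evaluations, random predetermined coefficients match the worst-case residual of coefficients chosen with complete knowledge of the problem (Theorem 3.1). The form of the iteration is preserved. For example, a stepsize rule for (1.2) is replaced by random stepsizes for (1.2).
* With unrestricted coefficients, such schemes are optimal among all deterministic algorithms and all randomized algorithms of finite precision (Theorem 3.2).
* Under a linear error bound, a linear rate that bounded stepsizes can beat on each problem separately is attained almost surely by a single random stepsize sequence (Theorem 3.3).

Proposition 3.3 shows that the random draw is needed, and Corollary 3.2 gives the cost of not knowing $\|A\|$. These are existence results about worst cases. They give no formula for the random coefficients, and a self-adaptive rule may still be faster on an individual problem.

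Optimality of fixed coefficients was known in particular settings, through matching upper and lower bounds. Examples are linear equations [14] and a single nonexpansive operator [17]. For polynomials in a normal matrix, a max-min equality of the present kind is proved in [9]; see also [11]. The closest nonlinear result we know is that of Drori and Taylor [8], who transfer the guarantees of one adaptive method, greedy subspace search for convex minimization, to a fixed-step method. Random coefficients replace a particular line search in [21]. Predetermined methods are studied in [1] as a restricted model of computation. Our theorem applies to every adaptive rule and does not require the optimal rate to be known.

The proof rests on one observation: a mixture of problems is a single problem on a direct sum, and there any rule must use the same coefficients in all summands. This convexity also underlies the Gram matrix method of [19]. We combine it with the minimax principle [23], an ultraproduct, and a perturbation hidden behind Nesterov's tridiagonal chain [16]. Theorem 3.2 also uses the rotation techniques of [5, 15, 22].

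## 2. Preliminaries

**Definition 2.1.** An operator $S$ is *demicontractive* with constant $\beta\in[0,1)$ if

$$\langle u-Su,u-z\rangle\ge\frac{1-\beta}{2}\|u-Su\|^2\tag{2.1}$$

for all $u$ and all $z\in\operatorname{Fix}(S)$. The operator $I-S$ is *demiclosed at zero* if $u_n\rightharpoonup u$ and $u_n-Su_n\to0$ imply $Su=u$.

**Definition 2.2.** A *quadratic condition* on $S$ is an inequality $\sum_{j,k}b_{jk}\langle v_j,v_k\rangle\ge0$ required for all points $u_1,\dots,u_p$. Here the $b_{jk}$ are fixed reals and the $v_j$ are the vectors $u_i-u_1$ and $u_i-Su_i$. A *quadratic class* consists of all operators, on all real Hilbert spaces, that satisfy a given set of quadratic conditions. We require that it contain the identities and that its members have a common Lipschitz constant.

The nonexpansive operators form a quadratic class, as do the firmly nonexpansive ones. So do the metric projections, which are characterized by $\langle u-Su,Su-Sv\rangle\ge0$. Another example is given by the operators $I-\nabla f$ with $f$ convex and $\nabla f$ 1-Lipschitz, since cyclic monotonicity is a set of quadratic conditions.

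**Definition 2.3.** A *problem* is a tuple $P=(\mathcal H_1,\mathcal H_2,A,S,T)$ with $\Omega\neq\emptyset$. It is *normalized* if some solution has norm at most $1$. For $0<t<1$, the problem $P^t$ is obtained by replacing $I-S$ and $I-T$ by $t(I-S)$ and $t(I-T)$.

We start all iterations at $0$. Any other initial point $x_0$ is handled by translating the two spaces by $x_0$ and $Ax_0$.

**Definition 2.4.** A *scheme* $\theta$ of length $N$ consists of symbols $O_1,\dots,O_N\in\{I-S,\ I-T,\ A,\ A^*\}$ and reals $c_{kj}$. On a problem $P$ it computes

$$q_k=\sum_{j<k}c_{kj}g_j\quad(k\le N+1),\qquad g_k=O_kq_k\quad(k\le N),$$

and outputs $x_\theta(P)=q_{N+1}\in\mathcal H_1$. Each sum contains only those $g_j$ that lie in the appropriate space. We write

$$r(\theta,P)=r(x_\theta(P)),\qquad d(\theta,P)=\operatorname{dist}(x_\theta(P),\Omega).$$

The set of all schemes of length $N$ is $\Theta_N$. A *random scheme* in $\Theta\subset\Theta_N$ is a finitely supported probability measure $\nu$ on $\Theta$.

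**Definition 2.5.** A set $\Theta$ of schemes is *relaxable* if for all $\theta\in\Theta$ and $0<t<1$ there is $\theta'\in\Theta$ such that $x_{\theta'}(P)=x_\theta(P^t)$ for every problem $P$.

Clearly $\Theta_N$ is relaxable. So is the set $W_n\subset\Theta_{4n}$ of schemes that perform $n$ steps of (1.2) with nonnegative stepsizes: replace $\rho_k$ by $t\rho_k$. The same applies to inertial and anchored versions of (1.2).

**Lemma 2.1** (V. Markov, Bernstein; see [18], [4]).

(i) *A polynomial $p$ of degree at most $n$ satisfies $|p^{(k)}(0)|\le(n/b)^k\max_{[-b,b]}|p|$ for all $k\ge0$ and $b>0$.*

(ii) *An entire function $f$ of exponential type at most $\tau$ that is bounded on $\mathbb R$ satisfies $|f'(0)|\le\tau\sup_{\mathbb R}|f|$.*

**Lemma 2.2** ([2, 16]). *Let $f$ be convex, with a $\Lambda$-Lipschitz gradient and a minimizer $z$. Nesterov's method, whose coefficients depend only on $\Lambda$, gives $f(x_n)-f(z)\le2\Lambda\|x_0-z\|^2/(n+1)^2$ after $n$ gradient evaluations.*

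## 3. Main results

Fix $a>0$. In this section $\mathcal P$ is the class of all problems with $\|A\|\le a$ that satisfy a chosen one of the following two hypotheses.

**(D)** $S$ and $T$ are $L$-Lipschitz and demicontractive with constants $\beta$ and $\mu$, and $I-S$, $I-T$ are demiclosed at zero. Here $L>1$ and $\beta,\mu\in[0,1)$ are fixed.

**(Q)** $S$ and $T$ belong to two fixed quadratic classes.

Case (D) is the setting of [25]. Let $\mathcal P_1$ be the normalized problems in $\mathcal P$.

Choose $K$ such that $I-S$, $I-T$, $A$, $A^*$ and $\sqrt r$ are $K$-Lipschitz for every problem in $\mathcal P$. For a normalized problem, each of the four operators vanishes at a point of norm at most $\max\{1,a\}$. Hence the vectors computed by a given scheme are bounded uniformly over $\mathcal P_1$. Define the *risk* of a random scheme and its optimal value by

$$R(\nu)=\sup_{P\in\mathcal P_1}\mathbb E_{\theta\sim\nu}\,r(\theta,P),\qquad V(\Theta)=\inf_{\nu\text{ in }\Theta}R(\nu),\qquad V_N=V(\Theta_N).$$

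We begin with direct sums.

**Proposition 3.1.** *Let $P_j\in\mathcal P$ be finitely or countably many problems with solutions $z_j$, and let $\lambda_j>0$ satisfy $\sum\lambda_j\|z_j\|^2<\infty$. There is $P\in\mathcal P$, with a solution of squared norm $\sum\lambda_j\|z_j\|^2$, such that for every scheme $\theta$,*

$$r(\theta,P)=\sum_j\lambda_jr(\theta,P_j),\qquad d(\theta,P)^2=\sum_j\lambda_jd(\theta,P_j)^2.\tag{3.1}$$

*Proof.* Form the two Hilbert direct sums with inner product $\sum\lambda_j\langle u_j,v_j\rangle$, and let $A,S,T$ act coordinatewise. They are well defined because they are uniformly Lipschitz and $(z_j)$, $(A_jz_j)$ belong to the sums. The adjoint also acts coordinatewise, and $\|A\|\le a$.

Quadratic conditions, Lipschitz bounds and (2.1) are preserved by summation. Demiclosedness is preserved because weak and strong convergence pass to each coordinate. Thus $P\in\mathcal P$.

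A point is a solution exactly when all its coordinates are, so both $r$ and $\operatorname{dist}^2(\cdot,\Omega)$ are weighted sums over the coordinates. Finally, $x_\theta(P)=(x_\theta(P_j))_j$ by induction on the calls. □

With one summand, this construction just rescales the inner products. Consequently,

$$\mathbb E_{\theta\sim\nu}\,r(\theta,P)\le R(\nu)\operatorname{dist}^2(0,\Omega)\qquad\text{for all }P\in\mathcal P.\tag{3.2}$$

**Proposition 3.2.** *Let $\mathcal P'\subset\mathcal P$ be nonempty and closed under the above sums, and let $\ell$ be $r$ or $d^2$. Let $\Gamma$ be a finite nonempty set of schemes. Suppose that for each probability $\nu$ on $\Gamma$ some normalized $P\in\mathcal P'$ has $\mathbb E_\nu\,\ell(\theta,P)>v$. Then a single normalized $P\in\mathcal P'$ has $\ell(\theta,P)>v$ for all $\theta\in\Gamma$.*

*Proof.* By (3.1), the vectors $(\ell(\theta,P))_{\theta\in\Gamma}$, with $P\in\mathcal P'$ normalized, form a convex set $C\subset\mathbb R^\Gamma$. Suppose that $C$ misses $(v,\infty)^\Gamma$. Then some $\nu\ne0$ satisfies $\langle\nu,\xi\rangle\le\langle\nu,\zeta\rangle$ for all $\xi\in C$ and $\zeta\in(v,\infty)^\Gamma$. Necessarily $\nu\ge0$, so we may take $\nu$ to be a probability. Then $\langle\nu,\xi\rangle\le v$ on $C$, contrary to the hypothesis. □

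We can now answer Question 1.1.

**Theorem 3.1.** *Let $\emptyset\neq\Theta\subset\Theta_N$. In case (D), assume that $\Theta$ is relaxable. Then*

$$\inf_{\nu\text{ in }\Theta}\ \sup_{P\in\mathcal P_1}\ \mathbb E_{\theta\sim\nu}\,r(\theta,P)\;=\;\sup_{P\in\mathcal P_1}\ \inf_{\theta\in\Theta}\ r(\theta,P).\tag{3.3}$$

*On the right it suffices to take problems on separable spaces.*

*Proof.* The inequality $\ge$ is clear. For the converse we may assume that $V(\Theta)>0$. Let $0<v<V(\Theta)$.

*Step 1: one problem for all schemes.* For each finite nonempty $\Gamma\subset\Theta$, Proposition 3.2 gives $P_\Gamma\in\mathcal P$ with a solution $z_\Gamma$ such that $\|z_\Gamma\|\le1$ and $r(\theta,P_\Gamma)>v$ for $\theta\in\Gamma$. Choose an ultrafilter $\mathcal U$ containing all the sets $\{\Gamma:\theta\in\Gamma\}$.

Let $\mathcal H_1,\mathcal H_2$ be the ultraproducts of the corresponding spaces [10]. They are the Hilbert spaces of bounded families $(u_\Gamma)$, with inner product $\lim_{\mathcal U}\langle u_\Gamma,u'_\Gamma\rangle$, modulo null families. By the uniform Lipschitz bounds, $S,T,A,A^*$ act on them coordinatewise. We obtain a problem $P$ with $\|A\|\le a$ and a solution $z=(z_\Gamma)$ of norm at most $1$. Each scheme also acts coordinatewise, so

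$$r(\theta,P)=\lim_{\mathcal U}r(\theta,P_\Gamma)\ge v\qquad\text{for all }\theta\in\Theta.\tag{3.4}$$

Restrict $P$ to the smallest pair of closed subspaces that contains $z$ and is stable under the four operators. These subspaces are separable by continuity, and (3.4) is unchanged.

Quadratic conditions pass to the limit, so the proof is complete in case (Q).

In case (D), the operators $S,T$ are $L$-Lipschitz and satisfy their demicontractive inequalities at $z$ and $Az$. However, they may have other fixed points at which these inequalities fail, and demiclosedness may be lost. We repair this by a perturbation that $N$ calls cannot reach.

*Step 2: the repair.* Put $m=N+1$. Let $B$ be the $m\times m$ tridiagonal matrix with diagonal entries $1/2$ and adjacent entries $-1/4$. For $\varepsilon>0$ let $y^*=\varepsilon(m,m-1,\dots,1)$. Then $B$ is positive definite, $B\le I$, and $By^*\in\mathbb Re_1$.

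Let $\sigma$ be the projection onto the unit ball of $\mathcal H_1$, and let $\chi(y)=\min\{|y_m|,1\}$. For $u=(x,y)\in\mathcal H_1\oplus\mathbb R^m$ define

$$\Phi u=\big(\chi(y)\,\sigma(x-z),\ B(y-y^*)\big),\qquad \tilde z=(z,y^*).$$

The map $\Phi$ is $2$-Lipschitz, since

$$\|\Phi u-\Phi u'\|^2\le(\|x-x'\|+\|y-y'\|)^2+\|y-y'\|^2 .$$

Moreover, $\langle\sigma(h),h\rangle\ge\|\sigma(h)\|^2$, $0\le\chi\le1$ and $B^2\le B$ give

$$\langle\Phi u,u-\tilde z\rangle\ge\|\Phi u\|^2.\tag{3.5}$$

Fix $0<t<1$, put $c=\min\{1,(L-1)/2\}$, and set

$$\tilde Su=t\,(Sx,y)+(1-t)(u-c\,\Phi u).$$

This is a convex combination of two $L$-Lipschitz maps, each of which fixes $\tilde z$ and satisfies (2.1) there. For fixed $u$, condition (2.1) is convex in the displacement $u-Su$. Hence $\tilde S$ is $L$-Lipschitz and satisfies (2.1) at $\tilde z$. By (3.5) we also have

$$\langle u-\tilde Su,u-\tilde z\rangle\ge(1-t)c\,\|\Phi u\|^2 .$$

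Suppose that $u^k=(x^k,y^k)$ is bounded and $u^k-\tilde Su^k\to0$. Then $\Phi u^k\to0$. Thus $y^k\to y^*$, so $\chi(y^k)\to\chi(y^*)>0$, and therefore $x^k\to z$. It follows that $\operatorname{Fix}(\tilde S)=\{\tilde z\}$ and that $I-\tilde S$ is demiclosed at zero.

Construct $\tilde T$ on $\mathcal H_2\oplus\mathbb R^m$ in the same way, with $(Az,ay^*)$ in place of $(z,y^*)$. Put $\tilde A(x,y)=(Ax,ay)$. The resulting problem $\tilde P$ satisfies (D) and has the solution $\tilde z$.

*Step 3: the repaired problem is still hard.* Run $\theta\in\Theta$ on $\tilde P$. Since $B$ is tridiagonal and $By^*\in\mathbb Re_1$, induction shows that the $\mathbb R^m$-component of $q_k$ lies in $\operatorname{span}\{e_1,\dots,e_{k-1}\}$. So $\chi$ vanishes at every query, at the output, and at the image of the output under $\tilde A$.

The first components of the answers are therefore given by $t(I-S)$, $t(I-T)$, $A$ and $A^*$. Hence the first component of the output is $x_\theta(P^t)$, which equals $x_{\theta'}(P)$ for some $\theta'\in\Theta$. By (3.4),

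$$r(\theta,\tilde P)\ge t^2r(\theta',P)\ge t^2v .$$

Divide both inner products by $1+\|y^*\|^2$ to normalize $\tilde P$. The right side of (3.3) is then at least $t^2v/(1+\|y^*\|^2)$. Let $\varepsilon\to0$, $t\to1$ and $v\to V(\Theta)$. □

On each problem, a self-adaptive rule ends up executing some scheme. The right side of (3.3) thus bounds from below the risk of every rule, deterministic or random, whose executed schemes lie in $\Theta$. This remains true if all work spent on choosing the coefficients is free.

We next admit algorithms that leave the span of their earlier answers. Take $\mathcal H_1=\mathcal H_2=\ell^2$. A *deterministic algorithm with $N$ calls* chooses each symbol $O_k$, each query $q_k\in\ell^2$, and the output $q_{N+1}$ as arbitrary functions of the earlier answers.

An *$(M,\eta)$-algorithm* is our model of a randomized algorithm of finite precision. Its choices are measurable functions of the earlier answers and a random seed, and $\|q_k\|\le M$ for $k\le N+1$. Each answer may carry an error of norm at most $\eta$, depending on the problem and, measurably, on the calls made so far.

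In both models, the *risk* is the supremum of $\mathbb E\,r(q_{N+1})$ over all problems of $\mathcal P_1$ on $\ell^2$ and all admissible errors.

**Theorem 3.2.** *Under (D) or (Q), the following hold.*

(i) *Every deterministic algorithm with $N$ exact calls has risk at least $V_N$.*

(ii) *The infimum of the risks of all $(M,\eta)$-algorithms with $N$ calls, over all $M,\eta>0$, equals $V_N$.*

*Proof.* Let $\nu$ be a random scheme. Errors of size $\eta\le1$ change its queries by $O(\eta)$, uniformly over $\mathcal P_1$. For large $M$, projecting the queries onto the ball of radius $M$ has no effect. So $\nu$ gives an $(M,\eta)$-algorithm of risk at most $R(\nu)+O(\eta)$. Only the lower bounds remain, and we may assume that $V_N>0$.

Let $0<v<V_N$. Theorem 3.1 gives $P\in\mathcal P_1$, on separable spaces $\mathcal H_1,\mathcal H_2$, with $r(\theta,P)\ge v$ for all $\theta\in\Theta_N$. For linear isometries $U_i\colon\mathcal H_i\to\ell^2$, define the problem $P_U$ by

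$$I-S_U=U_1(I-S)U_1^*,\qquad I-T_U=U_2(I-T)U_2^*,\qquad A_U=U_2AU_1^* .$$

It is isometric to the direct sum of $P$ and a problem with $S=I$, $T=I$, $A=0$. Hence $P_U\in\mathcal P_1$. Its residual at $q$ is the residual of $P$ at $U_1^*q$.

Below, $O_k$ maps $\mathcal H_i$ to $\mathcal H_j$, and $i=1$ for the output. We construct points $p_k\in\mathcal H_i$ and put $g_k=O_kp_k$. We write $E_1,E_2$ for the spans of the vectors $g_1,\dots,g_{k-1}$ in the two spaces. If always $p_k\in E_i$, then the $p_k$ are the queries of a scheme on $P$, and so $r(p_{N+1})\ge v$.

(i) We define the isometries gradually, starting on the zero subspaces. Given $q_k$, put $p_k=(U_i|_{E_i})^*q_k$. If $g_k\notin E_j$, choose a unit vector in $(E_j+\mathbb Rg_k)\ominus E_j$. Let $U_j$ send it to a unit vector orthogonal to $U_jE_j$ and to $q_1,\dots,q_k$. In either case, answer $U_jg_k$.

After the output, extend each $U_i$ to $\mathcal H_i$, sending the remaining directions to vectors orthogonal to all the $q_k$. Then $U_i^*q_k=p_k$ for every $k$. Thus the answers given are those of $P_U$, and the residual of the output is at least $v$.

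(ii) Choose $0<\delta<1$ with $2K\delta\le\min\{\eta,\sqrt v\}$. For each finite-dimensional subspace $E$ of $\mathcal H_1$ or $\mathcal H_2$, fix a Borel map $\pi_E$ from its ball of radius $M$ to a finite subset of $E$ that moves no point by more than $\delta$. Consider the *rounded run*, in which

$$p_k=\pi_{E_i}\big((U_i|_{E_i})^*q_k\big)$$

and the answer is $U_jg_k$. Only finitely many histories $(O_k,p_k)_k$ can occur, whatever the seed and the isometries are. So all possible $g_k$ lie in fixed subspaces $X_i\subset\mathcal H_i$ of dimension at most some $m<\infty$.

Choose $U_i|_{X_i}$ to be uniformly random isometries into $\mathbb R^D\subset\ell^2$, independent of each other and of the seed. For a fixed history before call $k$, its occurrence and the query $q_k$ are determined by the seed and by $U_1|_{E_1}$, $U_2|_{E_2}$. Conditionally on these, each unit vector of $X_i\ominus E_i$ is sent to a uniform unit vector of $\mathbb R^D\ominus U_iE_i$. Hence

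$$\mathbb E\,\|(U_i|_{X_i\ominus E_i})^*q_k\|^2\le\frac{mM^2}{D-m}.$$

Fix $D$ so large that all $N+1$ of these norms are at most $\delta/2$ with probability at least $1-\delta/2$.

The law of the rounded run is now determined. Choose $D'\ge D$ such that, with probability at least $1-\delta/2$, the part of every $q_k$ beyond coordinate $D'$ has norm at most $\delta/2$. Let $U_i$ map $X_i^\perp$ into the coordinates beyond $D'$. Then, with probability at least $1-\delta$,

$$\|U_i^*q_k-p_k\|\le2\delta\qquad(k\le N+1).\tag{3.6}$$

By Fubini's theorem, we can fix $U_1,U_2$ so that this probability over the seed alone is at least $1-\delta$.

On $P_U$, give the rounded answers as long as their errors are at most $\eta$, and exact answers afterwards. When (3.6) holds, all rounded answers have error at most $2K\delta\le\eta$, and the output has $\sqrt r\ge\sqrt v-2K\delta$. The risk is thus at least $(1-\delta)(\sqrt v-2K\delta)^2$. Let $\delta\to0$ and $v\to V_N$. □

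We now return to the infinite iteration (1.2). For $\kappa>0$, let $\mathcal P^\kappa$ consist of the problems in $\mathcal P$ with $\operatorname{dist}^2(x,\Omega)\le\kappa\,r(x)$ for all $x$. This class is closed under translations and under the sums of Proposition 3.1.

**Theorem 3.3.** *Let $J\subset\mathbb R$ be bounded and $0<\gamma<1$. Suppose that for each $P\in\mathcal P^\kappa$ there are stepsizes $\rho_n\in J$ for which Algorithm 1.1 satisfies*

$$\liminf_{n\to\infty}\operatorname{dist}(x_n,\Omega)^{1/n}<\gamma .$$

*Then there are $m\ge1$ and a finitely supported probability $\nu$ on $J^m$ with the following property. If consecutive blocks of $m$ stepsizes are drawn independently from $\nu$, then for each $P\in\mathcal P^\kappa$, almost surely, $\|x_n-z^*\|=O(\gamma^n)$ for some $z^*\in\Omega$.*

*Proof.* Identify each $\rho\in J^m$ with its scheme. Put

$$w_m=\inf_\nu\sup_P\mathbb E_\nu\,d(\rho,P)^2,$$

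where $\nu$ is finitely supported on $J^m$ and $P\in\mathcal P^\kappa$ is normalized. Suppose that $w_m\ge\gamma^{2m}$ for all $m$.

Since $F$ is Lipschitz and vanishes on $\Omega$, the point $x_m$ is a Lipschitz function of $\rho\in J^m$, uniformly over $\mathcal P_1$. Choose a finite net $\Gamma\subset J^m$ so fine that replacing $\rho$ by a nearest point of $\Gamma$ moves $x_m$ by at most $\gamma^m/4$. Proposition 3.2, with $v=\gamma^{2m}/4$, gives a normalized $P_m\in\mathcal P^\kappa$ with $d(\rho,P_m)>\gamma^m/2$ on $\Gamma$. Hence $d(\rho,P_m)\ge\gamma^m/4$ on $J^m$.

On the sum of the $P_m$ with weights $m^{-2}$, every stepsize sequence in $J$ gives $\operatorname{dist}(x_m,\Omega)\ge\gamma^m/(4m)$ for all $m$. This contradicts the hypothesis.

So there are $m$, $\nu$ and $w<\gamma^{2m}$ with $\sup_P\mathbb E_\nu\,d(\rho,P)^2\le w$. By translation and rescaling,

$$\mathbb E\big[\operatorname{dist}^2(x_{(k+1)m},\Omega)\,\big|\,x_{km}\big]\le w\operatorname{dist}^2(x_{km},\Omega).$$

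Thus $\sum_k\gamma^{-2km}\operatorname{dist}^2(x_{km},\Omega)$ has finite expectation and is almost surely finite. We also have $\|x_{n+1}-x_n\|\le C\operatorname{dist}(x_n,\Omega)$ for a constant $C$. Therefore both $\operatorname{dist}(x_n,\Omega)$ and $\|x_{n+1}-x_n\|$ are almost surely $O(\gamma^n)$. As $\Omega$ is closed, the conclusion follows. □

Without the random draw, Theorem 3.1 fails: no uniform rate for the residual of the output is possible.

**Proposition 3.3.** *In case (D), put $b=\min\{1-\beta,1-\mu\}/2$ and $c=\min\{1,(L-1)/2\}$. Then*

$$V(W_n)\le\frac{1+a^2}{b^2(n+1)},$$

*whereas every single scheme $\theta$, of any length, has $\sup_{P\in\mathcal P_1}r(\theta,P)\ge c^2/4$.*

*Proof.* For $z\in\Omega$ we have $\langle Fx,x-z\rangle\ge b\,r(x)$ and $\|Fx\|^2\le(1+a^2)r(x)$. The constant stepsize $b/(1+a^2)$ therefore gives

$$\|x_{k+1}-z\|^2\le\|x_k-z\|^2-\frac{b^2}{1+a^2}\,r(x_k).$$

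Draw $k$ uniformly from $\{0,\dots,n\}$, use this stepsize $k$ times, and use $0$ afterwards. Summing the last inequality gives the first claim.

For the second, take $\mathcal H_1=\mathcal H_2=\mathbb R$, $A=0$, $T=I$ and $S=I-c\psi_s$, where $0\le s\le1$ and

$$\psi_s(x)=\begin{cases}-\max\{x,s/2\},&x\le1/2,\\ x-1,&x\ge1/2.\end{cases}$$

The function $\psi_s$ is 1-Lipschitz and $\psi_s(x)(x-1)\ge\psi_s(x)^2$. For $s>0$ its only zero is $1$, so the problem belongs to $\mathcal P_1$.

The output $x(s)$ of $\theta$ is continuous in $s$, and $x(0)=0$ because $\psi_0(0)=0$. If $x(1)\le1/2$, then $|\psi_1(x(1))|=1/2$. Otherwise $x(s)=1/2$ for some $s>0$, and then $|\psi_s(x(s))|=1/2$. □

Thus a lower bound for predetermined schemes extends to adaptive algorithms when it holds on average over one distribution of problems. This need not be so when the hard problem is chosen after the coefficients, as it is in [13].

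We finish with two consequences of Theorem 3.1.

**Corollary 3.1.** *Under (D) or (Q), suppose that some rule for choosing nonnegative stepsizes in Algorithm 1.1 guarantees $\min_{k\le n}r(x_k)\le C\operatorname{dist}^2(x_0,\Omega)$ on $\mathcal P$. For every $\varepsilon>0$ there is a probability on a finite list of stepsize sequences, independent of the problem, such that on $\mathcal P$,*

$$\mathbb E\,r(x_n)\le(C+\varepsilon)\operatorname{dist}^2(x_0,\Omega).$$

*Proof.* Setting the stepsizes to zero after the best iterate shows that the right side of (3.3), for $\Theta=W_n$, is at most $C$. Apply Theorem 3.1 and (3.2). □

With $T=I$ and $S=I-\nabla f$, this covers every line search for gradient descent on smooth convex functions, with the squared gradient norm as the residual. Other choices of $\Theta$ cover heavy ball and nonlinear conjugate gradient methods in the same way.

For the last result, write $R_a(\nu)$ and $V_N(a)$ to display the bound on $\|A\|$. The other constants remain fixed.

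**Corollary 3.2.**

(i) *Under (D) or (Q), let $0<\omega_N\to\infty$. There are random schemes $\nu_N$ in $\Theta_N$, independent of $a$, such that for every $a>0$ and all sufficiently large $N$,*

$$R_a(\nu_N)\le\omega_NV_N(a)+2^{-N}.$$

(ii) *For the split feasibility problem,*

$$\frac{a^2}{(N+1)^2}\le V_N(a)\le\frac{64(1+a^2)}{N^2},$$

*and no sequence of random schemes $\nu_N$ in $\Theta_N$ has $R_a(\nu_N)=O(N^{-2})$ for every $a>0$.*

*Proof.* (i) Let $\|A\|\le a'$, where $a'\ge a$, and multiply the inner product of $\mathcal H_2$ by $(a/a')^2$. The norm of $A$ becomes at most $a$, and the hypotheses on $T$ persist. The adjoint is multiplied by a fixed constant, which the coefficients of a scheme can absorb. The old residual is at most $(a'/a)^2$ times the new one. Hence

$$V_N(a')\le(a'/a)^2V_N(a).$$

Put $a_N=\omega_N^{1/4}$ and choose $\nu_N$ with $R_{a_N}(\nu_N)\le V_N(a_N)+2^{-N}$. For large $N$ we have $a\le a_N$ and $(a_N/a)^2\le\omega_N$, which proves (i).

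(ii) For projections, $r/2$ is convex and its gradient $F$ is $(1+a^2)$-Lipschitz. Lemma 2.2 with $n=\lfloor N/4\rfloor$ gives the upper bound.

For the other claims take $\mathcal H_1=\mathcal H_2=\mathbb R$, $S=I$, $Ax=tx$, and let $T$ be the projection onto $\{t\}$. The point $1$ is a solution. The mean output of a random scheme $\nu_N$ is a polynomial $p_N(t)$ of degree at most $N$, with $p_N(0)=0$. By Jensen's inequality,

$$|t(1-p_N(t))|\le\sqrt{R_a(\nu_N)}\qquad(|t|\le a).$$

Lemma 2.1(i) with $k=1$ gives $R_a(\nu_N)\ge a^2/(N+1)^2$.

Suppose now that $R_a(\nu_N)\le C(a)^2/N^2$ for all $a$ and $N$. The polynomials $f_N(s)=s(1-p_N(s/N))$ satisfy $f_N'(0)=1$ and $|f_N|\le C(a)$ on $[-aN,aN]$. By Lemma 2.1(i),

$$|f_N^{(k)}(0)|\le C(a)(2/a)^k\qquad(k\ge0).$$

So a subsequence converges locally uniformly to an entire function $f$ of exponential type at most $2/a$, for every $a$. Moreover $f'(0)=1$ and $|f|\le C(1)$ on $\mathbb R$. Lemma 2.1(ii) gives $1\le2C(1)/a$ for every $a$, a contradiction. □

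The order $N^{-2}$ is classical; compare [14]. The lower bound above uses only scalar equations, yet by Theorem 3.2 it holds on $\ell^2$ for every deterministic algorithm and every randomized algorithm of finite precision.
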